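# The Price of Decomposition in Multi-Objective Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective causal Bayesian optimization (MO-CBO), the Pareto front is assembled from local problems, one for each candidate intervention set. Bhatija et al. (2025) give each local problem its own optimizer and let a scheduler divide the evaluations among them. We determine how far this design can be improved. Fix $m\ge2$ bounded continuous objectives, and require the evaluated interventions to reach hypervolume regret $\varepsilon$. With exact surrogates, order $M=\varepsilon^{-(m-1)}$ evaluations suffice. We prove that $K$ separate optimizers need order $M\min\{K,M\}$ evaluations in the worst case, under every scheduler and even if they are told the true front. To return to order $M$, they must share order $M\log\log\min\{K,M\}$ bits. Without sharing, even affine local problems can require order $M^{3/2}$ evaluations. Given exact surrogates and a fully informed scheduler, the first two bounds are tight. The third is then tight for convex problems with two objectives, and up to a logarithm with three.

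## 1 Introduction

A clinician who weighs the benefit of a treatment against its side effects must decide which variables to act on, and at what levels. Causal Bayesian optimization (Aglietti et al., 2020) uses a causal graph to make such decisions with few experiments, and Bhatija et al. (2025) extend it to several outcomes. They reduce the candidates to $K$ intervention sets and show that the causal Pareto front lies in the union of the corresponding local fronts. Their algorithm, Causal ParetoSelect, runs one optimizer per local problem. It picks the next optimizer to advance by relative hypervolume improvement, and merges the evaluated outcomes at the end.

This design lets any existing optimizer be reused. Its risk is that an optimizer spends experiments on trade-offs that another intervention set supplies. One might expect a better scheduler to remove this waste. We show that none can.

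Fix the number $m\ge2$ of objectives, each continuous with values in $[0,1]$. We count the worst-case number of evaluations needed for the evaluated outcomes to reach hypervolume regret $\varepsilon$. Write
$$M=\varepsilon^{-(m-1)},\qquad \kappa=\min\{K,M\}.$$
With exact surrogates and no decomposition, $O(M)$ evaluations suffice. Our contributions are as follows.

1. The best decomposed method needs $\Theta(M\kappa)$ evaluations, so decomposition can square the budget (Theorem 4.1).
2. If the optimizers share $\beta M$ bits, the overhead factor becomes $\kappa^{2^{-\Theta(\beta)}}$ for large $\beta$, up to constants. Hence $\Theta(M\log\log\kappa)$ bits are necessary and sufficient to remove it (Theorem 4.2).
3. Without sharing, $K\ge\sqrt M$ affine local problems can require $\Omega(M^{3/2})$ evaluations. For convex local problems this is tight when $m=2$, and tight up to a logarithm when $m=3$ (Theorems 4.3 and 4.4).
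4. With exact surrogates, batch size one and $K\ge2$, Causal ParetoSelect needs $\Theta(K\varepsilon^{-m})$ evaluations (Theorem 4.5).

The lower bounds in items 1–3 hold for all local surrogates and all schedulers. The matching upper bounds assume exact surrogates and a scheduler that knows the whole instance.

### 1.1 Related Work

The search space reduction of Bhatija et al. (2025) builds on Lee and Bareinboim (2018). Elahi et al. (2026) show that it can retain redundant sets, and give a corrected criterion for randomized policies. Our results concern the stage after the reduction. Javidian (2026) shares information across intervention sets for a single objective. Zhang and Lu (2026) use a common model and measure improvement against the pooled front, but their regret analysis is single-objective. Our bounds show that some coupling is needed even when nothing remains to be learned about any local problem.

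The closest lower bound we know is that of Zhang (2024): there are known objectives for which any $N$ points have hypervolume regret $\Omega(N^{-1/(m-1)})$. This gives $\Omega(M)$ evaluations. We raise it to $\Omega(M^2)$ for decomposed methods when $K\ge M$.

Several of our tools are borrowed. Grid rounding of fronts follows Papadimitriou and Yannakakis (2000). Hiding private elements among common ones is standard in lower bounds for composable coresets (Indyk et al., 2014; Assadi and Khanna, 2017). The upper bound of Theorem 4.2 adapts threshold greedy set cover (see Chakrabarti and Wirth, 2016). Its lower bound uses conditioning to remove correlations, as in Raghavendra and Tan (2012). Theorem 4.4 uses Dudley's (1974) idea of grouping points by position and slope together.

## 2 Preliminaries

We put $n=m-1$. Implied constants depend only on $m$, and $\varepsilon$ is sufficiently small in terms of $m$. Logarithms are natural unless a base is shown. We change signs so that objectives are maximized.

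### 2.1 Hypervolume regret

A point $p$ *dominates* $y$ if $p\ge y$ in every coordinate. For compact $A\subseteq[0,1]^m$, let ${\downarrow}A$ be the part of $[0,1]^m$ dominated by $A$, and let $\mathcal H(A)$ be its volume. For finite $P\subseteq A$, the *regret* and the *hypervolume improvement* are
$$R(P)=\mathcal H(A)-\mathcal H(P),\qquad \mathrm{HVI}(y,P)=\mathcal H(P\cup\{y\})-\mathcal H(P).$$
We call $P$ a *$t$-cover* if it dominates $y-t\mathbf 1$ for every $y\in A$. A *greedy step* adds to $P$ a point of $A$ with maximal improvement. The following elementary facts are proved in Appendix A.

**Lemma 2.1.**

- (a) *A $t$-cover has regret at most $mt$.*
- (b) *Some $y\in A$ has $\mathrm{HVI}(y,P)\ge(R(P)/m)^m$.*
- (c) *After $t$ greedy steps, the regret is $O(t^{-1/n})$ and every available improvement is $O(t^{-m/n})$.*

By (c), greedy improvement against the pooled front reaches regret $\varepsilon$ in $O(M)$ steps. This is our benchmark.

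**Rounded fronts.** Let $\bar q=\lceil m/\varepsilon\rceil$ and $\Gamma=\{0,1/\bar q,\dots,1-1/\bar q\}$. The $\bar Q=\bar q^{\,n}=\Theta(M)$ elements of $\Gamma^n$ are called *columns*. The *rounded front* of $A$ contains, for each column $z$, the highest point $(z,h)\in\Gamma^m\cap{\downarrow}A$, if there is one. A set that dominates the rounded front is a $(1/\bar q)$-cover, so its regret is at most $\varepsilon$.

Along a line of columns the heights are non-increasing, with a missing point counted as lowest. This leaves at most $\binom{2\bar q}{\bar q}$ possibilities per line. Hence a rounded front is described by $2\bar Q$ bits.

### 2.2 Causality

Consider a structural causal model (SCM) with graph $\mathcal G$, treatments $\mathbf X$ and targets $\mathbf Y=(Y_1,\dots,Y_m)$. The *local problem* of $\mathbf X_s\subseteq\mathbf X$ is the map
$$f_s(x)=\mathbb E[\mathbf Y\mid \mathrm{do}(\mathbf X_s=x)].$$
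An evaluation returns one value of one such map, without noise.

Remove all edges into $\mathbf X_s$, and restrict the graph to $\mathbf Y$ and its ancestors. The *territory* is the smallest set that contains $\mathbf Y$ and is closed under descendants and unobserved confounding. Its outside parents form the *interventional border*. Bhatija et al. (2025, Theorem 4.8) search the family $\mathbb O_{\mathcal G,\mathbf Y}$ of sets that equal their own border.

## 3 The Decomposed MO-CBO Problem

**Definition 3.1 (Instance).** An *instance* consists of continuous maps $f_s:\mathcal D_s\to[0,1]^m$, $s=1,\dots,K$, on compact boxes. We write $A_s=f_s(\mathcal D_s)$ and measure regret against $A=\bigcup_sA_s$.

The next proposition, proved in Appendix A, turns our hard instances into causal models in which the search space reduction loses nothing.

**Proposition 3.2.** *Take an instance with $K=2^k$ maps on a common box in $\mathbb R^d$. There is an SCM, whose graph depends only on $d,k,m$, in which the local problems of $\mathbb O_{\mathcal G,\mathbf Y}$ are exactly these maps, up to arguments that have no effect. Every intervention in this SCM has its expected outcome in $A$.*

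The model has $d+k$ treatments, so the regime $K\ge M$ needs only $O(\log(1/\varepsilon))$ extra variables.

**Definition 3.3 (Decomposed method).** A *decomposed method with $b$ shared bits* works as follows. All parties know $\varepsilon$, $K$ and a common random seed.

1. A scheduler sees the whole instance and publishes one of at most $2^b$ messages.
2. Optimizer $s$ sees $s$, $f_s$ and the message, and produces a list of points in $\mathcal D_s$.
3. The scheduler chooses a prefix of each list. These points are evaluated, and their outcomes form $P$.

Let $N(\varepsilon,K,b)$ be the least $N$ for which some such method makes at most $N$ evaluations and has $\mathbb E R(P)\le\varepsilon$ on every instance.

Causal ParetoSelect is decomposed with $b=0$. The batch offered by problem $s$ is computed from the data of that problem alone, and these data change only when the batch is evaluated. The successive batches therefore form a list determined by $f_s$ and the seed. The acquisition function decides only how much of each list is used. This remains true under any change of local kernel, local optimizer, batch size or scheduling rule.

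### 3.1 Grid Instances

Let $q=\lfloor1/(9n\varepsilon)\rfloor$ and $Q=q^n=\Theta(M)$. For each *cell* $a\in\{1,\dots,q\}^n$, put
$$y(a)=\Big(\frac{a_1}q,\dots,\frac{a_n}q,\;1-\frac{\sum_i(a_i-1)}{nq}\Big).$$
The *private box* of $a$ has upper corner $y(a)$ and side lengths $1/q,\dots,1/q,1/(nq)$, with its lower faces removed. No other $y(a')$ dominates a point of this box. Indeed, that would force $a'\ge a$, and then $y_m(a')\le y_m(a)-1/(nq)$.

A *grid instance* assigns a set $C_s$ of cells to each problem. The map $f_s$ on $[0,1]$ travels from the origin straight to $y(a)$ and back, for each $a\in C_s$ in lexicographic order. It is zero if $C_s$ is empty. Every nonzero outcome of $f_s$ lies on the segment of one cell in $C_s$, and evaluating it *finds* that cell. A cell of $\bigcup_sC_s$ that is never found is *missed*, and its private box counts toward the regret. Therefore
$$\mathbb E[\text{number of missed cells}]\ge Q/8\quad\Longrightarrow\quad \mathbb E R(P)\ge\frac1{8nq}>\varepsilon.\tag{1}$$
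In the lower bounds for decomposed methods, we draw the instance independently of the seed. We may therefore fix the seed.

## 4 Limits of Decomposition

### 4.1 Separate Optimizers

We start with $b=0$. The proof is short and introduces the obstacle behind the later results, so we give it here.

**Theorem 4.1.** *We have $N(\varepsilon,K,0)=\Theta(M\kappa)$. The lower bound holds even if every optimizer is told the Pareto front of $A$.*

*Proof.* For the upper bound, each optimizer lists at most $\bar Q$ points that dominate its own rounded front. Each point of the rounded front of $A$ belongs to the rounded front of some $A_s$. It thus suffices to evaluate $\min\{K,\bar Q\}$ lists in full.

For the lower bound, use a grid instance with $K'=\min\{K,Q\}$ active problems, and leave the others empty. Independently, each cell is *common* to all active problems with probability $1/2$. Otherwise it is *private* to a uniformly random active problem. The Pareto front always consists of all the points $y(a)$, so revealing it conveys nothing. Suppose the budget is at most $K'Q/96$.

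Given $C_s$, each of its cells is private with probability $1/(K'+1)$. The first $\lfloor Q/8\rfloor$ entries of all active lists together thus find at most $Q/8$ private cells in expectation.

At most $K'/12$ problems receive more than $Q/8$ evaluations. Let $T_s$ be the number of cells private to $s$. It is binomial with mean $\mu=Q/(2K')\ge1/2$, so $\mathbb ET_s^2\le3\mu^2$. However these problems are chosen, Cauchy–Schwarz bounds their expected number of private cells by
$$\Big(\frac{K'}{12}\sum_s\mathbb ET_s^2\Big)^{1/2}\le\frac{K'\mu}2=\frac Q4.$$
In expectation, at least $Q/2-Q/8-Q/4=Q/8$ cells are missed. Now apply (1). ∎

### 4.2 Sharing Information

In that proof, each optimizer knows which of its outcomes are Pareto-optimal. It does not know which of them other problems can supply. One shared bit per cell would resolve those instances. In general, no constant number of bits per cell is enough.

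**Theorem 4.2.** *There are $c,C>0$, depending only on $m$, such that for all $K\ge1$ and $\beta\ge0$,*
$$c\,M\,\kappa^{\,c\,2^{-C\beta}}\;\le\;N(\varepsilon,K,\beta M)\;\le\;C\,M\,\kappa^{\,C\,2^{-c\beta}}.$$
*In particular, as $\kappa\to\infty$, $\Theta(M\log\log\kappa)$ shared bits are necessary and sufficient for a budget of $O(M)$.*

The proof is in Appendix B. The hard instances have many levels of rarity. A short message leaves the level of most cells uncertain, and an optimizer that holds such a cell has reason to think it common. The proof must allow for messages of any kind, including codes that an optimizer decodes using its own problem.

**Example.** Let the message consist of a fixed number of rounded fronts, chosen with full knowledge of the instance. It has $O(M)$ bits. For $K\ge M$, the method still needs $M^{1+\Omega(1)}$ evaluations, with an exponent that depends on the number of fronts.

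### 4.3 Affine and Convex Local Problems

The grid instances oscillate rapidly. A polynomial loss remains for the simplest objectives, as we show in Appendix C.

**Theorem 4.3.** *Let $K\ge\sqrt M$. A decomposed method with $b=0$ that has expected regret at most $\varepsilon$ on all instances of $K$ affine maps of $m-1$ variables needs $\Omega(M^{3/2})$ evaluations.*

This separation does not rely on surrogates being given for free. An affine map of $d$ variables is determined by $d+1$ evaluations. For $K=\Theta(\sqrt M)$, a coupled black-box method can learn all the maps and then apply Lemma 2.1(c), using $O(M)$ evaluations in total.

Call a local problem *convex* if every coordinate of $f_s$ is concave. The global front need not be convex in this case.

**Theorem 4.4.** *For any number of convex local problems, a deterministic decomposed method with $b=0$ reaches regret $\varepsilon$ with a budget of*
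$$O(M^{3/2})\ \text{ if }m=2,\qquad O(M^{3/2}\log M)\ \text{ if }m=3,\qquad O(\varepsilon M^2)\ \text{ if }m\ge4.$$

In this method, also given in Appendix C, each optimizer lists the most sharply curved parts of its front first.

### 4.4 Relative Hypervolume Improvement

Finally, consider Causal ParetoSelect with exact surrogates, exact maximization and batch size one. It starts from at most five evaluations per problem. With $P_s$ the evaluated outcomes of problem $s$, it repeatedly evaluates a pair $(s,y)$, $y\in A_s$, that maximizes the score
$$\mathrm{HVI}(y,P_s)/\mathcal H(P_s).$$
We read $0/0$ as $0$, and a positive number over $0$ as $\infty$.

**Theorem 4.5.** *For $K\ge2$, the worst-case number of evaluations until this algorithm reaches regret $\varepsilon$ is $\Theta(K\varepsilon^{-m})$. Without the denominator it is $O(K\varepsilon^{-(m-1)})$.*

The proof is in Appendix D. The extra factor $1/\varepsilon$ comes from local problems of very small hypervolume.

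## 5 Conclusion

A better scheduler cannot remove the cost of solving local problems separately. That cost can square the number of evaluations. Removing it takes asymptotically more shared information than describing the front itself. With exact surrogates, choosing intervention values by their improvement against the pooled front avoids the loss.

Our bounds are worst-case and asymptotic, and the constants in Theorem 4.2 are far from practical. The bounds concern fronts built from evaluated interventions. For convex problems with $m\ge4$, the gap between Theorems 4.3 and 4.4 remains open.

## A Hypervolume and Causal Realization

**Proof of Lemma 2.1.** The set $E_t=({\downarrow}A-t\mathbf1)\cap[0,1]^m$ has volume at least $\mathcal H(A)-mt$. A $t$-cover dominates it, which gives (a).

If $t<R(P)/m$, some $u\in E_t$ lies outside ${\downarrow}P$. The cube $[u,u+t\mathbf1]$ is then disjoint from ${\downarrow}P$ and dominated by a single point of $A$. Let $t$ increase to $R(P)/m$ and use compactness to get (b).

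By (b), the greedy regrets satisfy $R_t-R_{t+1}\ge(R_t/m)^m$. While they are positive, convexity of $x^{-n}$ gives $R_{t+1}^{-n}\ge R_t^{-n}+nm^{-m}$. Hence $R_t=O(t^{-1/n})$. Greedy improvements are non-increasing, so any improvement available after $t$ steps is at most $2R_{\lfloor t/2\rfloor}/t=O(t^{-m/n})$. ∎

**Proof of Proposition 3.2.** Index the maps by $J\subseteq\{1,\dots,k\}$. Take treatments $X_1,\dots,X_d,S_1,\dots,S_k$, each a parent of every target. Let $U_1,\dots,U_k$ be independent, unobserved and uniform on $[0,1]$, with $U_j$ affecting $S_j$ and all targets. Set $(X_1,\dots,X_d)$ to a fixed point of the box, set $S_j=U_j$, and let
$$\mathbf Y=f_{\{j:\,S_j\ne U_j\}}(X_1,\dots,X_d).$$
Under any intervention, the index set is almost surely the set $J$ of those $j$ for which $S_j$ is intervened on. Every expected outcome therefore lies in $A$.

The territory consists of $\mathbf Y$ and the $S_j$ with $j\notin J$. Its border is $\mathbf X_J=\{X_1,\dots,X_d\}\cup\{S_j:j\in J\}$. Thus $\mathbb O_{\mathcal G,\mathbf Y}$ consists of the sets $\mathbf X_J$, and the local problem of $\mathbf X_J$ is $f_J$. ∎

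## B Sharing Information

### B.1 Upper Bound of Theorem 4.2

Fix an integer $L\ge1$, and put $\bar\kappa=\min\{K,\bar Q\}$ and $D=\bar\kappa^{1/L}$. Let $B_s$ be the set of points on the rounded front of $A$ that $A_s$ dominates.

The scheduler computes a cover of the rounded front by the sets $B_s$ in $L$ phases. In phase $j<L$, it selects sets as long as one has at least $\bar Q/D^j$ uncovered points. In phase $L$, it selects sets as long as one has any uncovered point. At the start of phase $j$, every set has at most $\bar Q/D^{j-1}$ uncovered points.

The message gives the rounded front and the phase in which each point was first covered. This takes $\bar Q(2+\log_2L)$ bits. Optimizer $s$ lists one dominating outcome for each point of $B_s$, *latest phase first*. If $B_s$ was selected in phase $j$, the scheduler evaluates the prefix belonging to phases $j,\dots,L$. The evaluated outcomes dominate the rounded front.

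A selection in phase $j<L$ costs at most $D$ times the number of points it newly covers. These selections cost at most $D\bar Q$ in total. Phase $L$ makes at most $\bar\kappa$ selections, each of cost at most $D\bar Q/\bar\kappa$. The budget is thus at most $2\bar Q\bar\kappa^{1/L}$.

Take $L=\lfloor2^{\beta M/\bar Q-2}\rfloor$ if this is positive, and use Theorem 4.1 otherwise. ∎

### B.2 Lower Bound of Theorem 4.2

Let $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy. We use the Donsker–Varadhan inequality
$$\mathbb E_\alpha\Psi\le\mathrm{KL}(\alpha\|\rho)+\log\mathbb E_\rho e^\Psi.\tag{2}$$
Applying it with reference law $\sigma$ to $\log(\sigma/\rho)$ gives
$$\mathrm{KL}(\alpha\|\rho)\le2\,\mathrm{KL}(\alpha\|\sigma)+\chi^2(\sigma\|\rho).\tag{3}$$

**Lemma B.1.** *Let $K\le\sqrt Q$ and $L=\lceil e^{4b/Q+16}\rceil$. There is a distribution of grid instances with $K$ problems on which every decomposed method with $b$ shared bits and budget $N\le\frac14QK^{1/(64L^2)}$ misses at least $Q/8$ cells in expectation.*

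To deduce the theorem, apply the lemma with $\min\{K,\lfloor\sqrt Q\rfloor\}=\Omega(\sqrt\kappa)$ active problems, and use (1). For $b=\beta M$ we have $L=2^{O(1+\beta)}$, which gives the stated bound.

*Proof of Lemma B.1.* If $K<L^{64L}$, then $N\le\frac14QL^{1/L}\le Q/2$, and it suffices to give all cells to one problem. Assume therefore that $K\ge L^{64L}$. Put
$$D=K^{1/(8L)},\qquad p=3K^{-7/8},\qquad\delta=K^{-1/4}.$$
Then $D\ge L^8$ and $N\le Q\sqrt D\le QD/L^4$. Since $L\ge e^{16}$, we also have
$$L\delta\le1,\qquad p\le\tfrac14,\qquad \delta^{-2}p\log(eL/p)\le1,\qquad 2Kp(L+1)\delta\le1.\tag{4}$$

Give each cell $a$ an independent uniform *level* $\lambda_a\in\{1,\dots,L\}$. Given the levels, place $a$ in $C_s$ with probability $p_{\lambda_a}$, independently over all $a$ and $s$, where
$$p_\ell=3D^{\ell-1}/K\le p.$$
Define $V_s=(V_{s,a})_a$ by $V_{s,a}=\lambda_a$ if $a\in C_s$, and $V_{s,a}=0$ otherwise. Then $H(V_s)\le Qp\log(eL/p)$.

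*Step 1: removing correlations.* Initially, let $Z$ consist of the message and all prefix lengths. Since $K\le\sqrt Q$ and $N\le Q^2$, we have $H(Z)\le b+K\log(N+1)\le b+Q$.

Let $\nu_a^Z\in\mathbb R^L$ be the conditional law of $\lambda_a$ given $Z$. Appending $V_s$ to $Z$ increases the potential $\sum_a\mathbb E\|\nu_a^Z\|_2^2\in[0,Q]$ by
$$\Delta_s=\sum_a\mathbb E\|\nu_a^{Z,V_s}-\nu_a^Z\|_2^2.$$
Append some $V_s$ with $\Delta_s>\delta^2Q$ for as long as one exists. This happens at most $\delta^{-2}$ times. By (4), the final $Z$ satisfies
$$\Delta_s\le\delta^2Q\ \text{ for all }s,\qquad H(Z)\le b+2Q\le\tfrac14Q\log L-2Q.\tag{5}$$
The set $F_s\subseteq C_s$ of cells found by optimizer $s$ is a function of $(C_s,Z)$. This function is defined for every possible set $C_s$, by running the optimizer with the message and prefix length recorded in $Z$.

*Step 2: many cells are rarer than $Z$ suggests.* Let $\tau_a$ be the largest $\ell$ with $\Pr(\lambda_a\ge\ell\mid Z)\ge1/4$. Call $a$ *rare* if $\lambda_a<\tau_a$. Fano's inequality gives
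$$Q\log L-H(Z)\le\sum_aH(\lambda_a\mid Z)\le Q\log2+\log L\sum_a\Pr(\lambda_a\ne\tau_a).$$
By (5), the last sum is at least $3Q/4$. Also $\Pr(\lambda_a>\tau_a)\le1/4$. The expected number of rare cells is thus at least $Q/2$.

*Step 3: comparison with a product law.* Given $Z$, define a law $\rho=\bigotimes_a\rho_a$ by
$$\rho_a(\ell)=(\nu_a^Z(\ell)+\delta)\,p_\ell\qquad(1\le\ell\le L),$$
with the remaining mass on $0$. By (4), $\rho_a(0)\ge1/2$. We claim that
$$\sum_s\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_s\mid Z)\,\|\,\rho\big)\le2H(Z)+Q.\tag{6}$$

Fix $s$ and order the cells. Let $B_a$ indicate that $a\in C_s$, and let $G_a=(Z,V_{s,<a})$. Given $G_a$, let $\alpha_a$ be the law of $V_{s,a}$ and $\pi_a$ the law of $\lambda_a$. Put $\sigma_a(\ell)=\pi_a(\ell)p_\ell$, with the remaining mass on $0$.

Given $G_a$, both $\alpha_a$ and $\sigma_a$ arise by drawing a level from $\pi_a$ and then deciding whether the cell is present. The first uses the true conditional probability of presence, and the second uses $p_\ell=\Pr(B_a=1\mid\lambda_a=\ell)$. Data processing therefore gives
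$$\mathbb E\,\mathrm{KL}(\alpha_a\|\sigma_a)\le I(B_a;G_a\mid\lambda_a)\le I(B_a;Z\mid B_{<a},\lambda).$$
For the second inequality, $G_a$ is a function of $(Z,B_{<a},\lambda)$, and $B_a$ is independent of $(B_{<a},\lambda)$ given $\lambda_a$. The right-hand sides sum over $a$ to $I(C_s;Z\mid\lambda)$.

In $\chi^2(\sigma_a\|\rho_a)$, the term for the symbol $0$ is at most the sum of the other terms, by Cauchy–Schwarz and $\rho_a(0)\ge1/2$. Hence
$$\chi^2(\sigma_a\|\rho_a)\le\frac{2p}\delta\|\pi_a-\nu_a^Z-\delta\mathbf1\|_2^2=\frac{2p}\delta\big(\|\pi_a-\nu_a^Z\|_2^2+L\delta^2\big).$$
Jensen's inequality gives $\sum_a\mathbb E\|\pi_a-\nu_a^Z\|_2^2\le\Delta_s\le\delta^2Q$. By the chain rule and (3), the $s$-th term of (6) is at most
$$2I(C_s;Z\mid\lambda)+2p(L+1)\delta Q.$$
The sets $C_s$ are independent given $\lambda$, so $\sum_sI(C_s;Z\mid\lambda)\le H(Z)$. Together with (4), this proves (6).

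*Step 4: few rare cells are found.* Fix $Z$, draw $V_s$ from $\rho$, and condition on its support $C_s$. This fixes $F_s$. The nonzero coordinates are independent, and coordinate $a$ lies below $\tau_a$ with probability at most
$$\frac{(1+L\delta)\,p_{\tau_a}/D}{p_{\tau_a}/4}\le\frac8D.$$
Let $T_s$ count the cells $a\in F_s$ with $V_{s,a}<\tau_a$. For $\theta=4\log L$ we obtain
$$\mathbb E_\rho\exp\big(\theta T_s-8e^\theta|F_s|/D\big)\le1.$$
Under the true law, $T_s$ is the number of rare cells found by $s$, and $\sum_s|F_s|\le N$. By (2), (6) and (5),
$$\theta\sum_s\mathbb ET_s\le2H(Z)+Q+\frac{8L^4N}D\le\tfrac12Q\log L+8Q\le Q\log L.$$
At most $Q/4$ rare cells are thus found in expectation. By Step 2, at least $Q/4$ are not found. A cell belongs to no problem with probability at most $(1-3/K)^K<1/8$. The expected number of missed cells is therefore at least $Q/8$. ∎

## C Affine and Convex Local Problems

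### C.1 Proof of Theorem 4.3

Let $r$ be a large integer and $\eta=1/(5r^2)$. For $u\in\{0,1/r,\dots,1-1/r\}^n$, define
$$t_u(x)=(u-2\cdot\mathbf1)\cdot x-\tfrac12|u|^2=\tfrac12|x|^2-2\textstyle\sum_ix_i-\tfrac12|x-u|^2.$$
These functions are affine, with all slopes in $[-2,-1]$. Draw $(\xi,\zeta)$ uniformly from $[0,1]^n\times[0,1]$, and set
$$f_u(x)=\big(x,\;t_u(x-\xi)+\zeta\big),\qquad x\in[-1,2]^n.$$
All points considered below lie in a cube that depends only on $m$. Rescaling it to $[0,1]^m$ changes volumes by a constant factor. Any further problems are constant at the lowest corner of the cube.

For $|v|\le1/(4r)$, put $y_{u,v}=f_u(\xi+u+v)$. Call the pair $(u,v)$ *served* if an evaluated outcome dominates $y_{u,v}-\eta e_m$. Suppose $f_{u'}(x)$ does so. Then $x=\xi+u+v+h$ with $h\ge0$, and the bound on the slopes gives
$$\|h\|_1\le t_{u'}(u+v)-t_u(u+v)+\eta.$$
For $u'\ne u$ we have
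$$t_u(u+v)-t_{u'}(u+v)=\tfrac12\big(|u+v-u'|^2-|v|^2\big)\ge\frac1{4r^2}>\eta.$$
Hence $u'=u$ and $h\in[0,\eta]^n$.

Optimizer $u$ sees $(\xi,\zeta)$ only through $\gamma=\zeta+(2\cdot\mathbf1-u)\cdot\xi\in[0,2n+1]$. The pair $(\xi,\gamma)$ has density at most $1$. Each list entry is a function of $\gamma$, so it serves a fixed pair $(u,v)$ with probability at most $(2n+1)\eta^n$. The first
$$T=\big\lfloor\eta^{-n}/(8n+4)\big\rfloor$$
entries therefore serve it with probability at most $1/4$.

With a budget of at most $r^nT/4$, at most a quarter of the $r^n$ problems receive more than $T$ evaluations. In expectation, at least half of the pairs $(u,v)$, by measure, are then unserved.

For each unserved pair, the segment from $y_{u,v}-\eta e_m$ to $y_{u,v}$ lies in ${\downarrow}A\setminus{\downarrow}P$. The $r^n$ balls of radius $1/(4r)$ are disjoint, and their total volume does not depend on $r$. The expected regret is thus at least $c_0/r^2$, for some $c_0\in(0,1]$ depending only on $m$.

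Take the largest $r$ with $c_0/r^2>\varepsilon$. Then $r^n\le\sqrt M$ and $r^nT=\Theta(M^{3/2})$. ∎

### C.2 Proof of Theorem 4.4

For $z\in\mathbb R^n$, let
$$\phi_s(z)=\max_{y\in A_s}\min\{y_1-z_1,\dots,y_n-z_n,y_m\},$$
with maximizer $y_s(z)$, and put $g=\max_s\phi_s$. Each $\phi_s$ is concave, as the partial maximum of a jointly concave function. It is also $1$-Lipschitz in the maximum norm.

Let $\eta=1/\lceil15nm/\varepsilon\rceil$ and $\Lambda=\eta\mathbb Z^n\cap[-1,1]^n$. It suffices to evaluate, for each $z\in\Lambda$, some $y_s(z)$ with $\phi_s(z)\ge g(z)-13n\eta$. Indeed, given $y\in A$, choose $z$ within $\eta$ of $(y_i-y_m)_{i\le n}$ in each coordinate. Then $g(z)\ge y_m-\eta$, so $y_s(z)\ge y-15n\eta\mathbf1$, and Lemma 2.1(a) applies.

*The lists.* For an integer $k\ge0$, call $z\in\Lambda$ *$k$-flat for $s$* if
$$2\phi_s(z)-\phi_s(z+te_i)-\phi_s(z-te_i)\le2^kt^2+2\eta\quad\text{for all }i\text{ and all }t>0.$$
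The left side is at most $2t$, so all points are $k^*$-flat for $k^*=\lceil\log_2(1/\eta)\rceil$.

A violation in direction $i$ has $t>\eta$, and the slope of $\phi_s$ falls by more than $2^kt$ on the open interval between $z-te_i$ and $z+te_i$. Along a whole line, the slope falls by at most $2$. By the Vitali covering lemma, the violating points on one grid line are covered by the triples of disjoint such intervals. Their radii sum to at most $2^{1-k}$, and each triple contains at most $7t/\eta$ grid points. Summing over lines and directions, only $O(2^{-k}\eta^{-n})$ points fail to be $k$-flat.

Optimizer $s$ lists the outcomes $y_s(z)$, $z\in\Lambda$, in decreasing order of the least $k$ for which $z$ is $k$-flat.

*A quadratic bound.* Let $\tilde z$ be $k$-flat for $s$, and let $\ell$ be a supergradient there, so that $\|\ell\|_1\le1$. The function $\psi(h)=\phi_s(\tilde z)+\ell\cdot h-\phi_s(\tilde z+h)$ is convex and nonnegative. Flatness gives $\psi(te_i)\le2^kt^2+2\eta$ for all real $t$. Hence
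$$\psi(h)\le\frac1n\sum_i\psi(nh_ie_i)\le n2^k|h|^2+2\eta.\tag{7}$$

For $z\in\Lambda$, choose $s(z)$ attaining $g(z)$. Put $r_k=(2^{-k}\eta)^{1/2}$. The *level* of $z$ is the least $k$ such that some point $\tilde z$ within distance $r_k$ of $z$ is $k$-flat for $s(z)$. Let $\ell_z$ be a supergradient at that point, and write $G=2n2^k$. The tangent plane at $\tilde z$ has height at least $g(z)$ at $z$. So (7) yields, for all $z'$,
$$\phi_{s(z)}(z')\ge g(z)+\ell_z\cdot(z'-z)-G|z'-z|^2-2Gr_k^2.\tag{8}$$

*The schedule.* For $z$ of level $k$, put $w_z=z+\ell_z/(3G)\in[-2,2]^n$. Take $z,z'$ of level $k$ and write $\Delta=z'-z$. Applying (8) in both directions gives
$$0\le g(z')-\phi_{s(z)}(z')\le(\ell_{z'}-\ell_z)\cdot\Delta+2G|\Delta|^2+4Gr_k^2.$$
The right side equals $G\big(3(w_{z'}-w_z)\cdot\Delta-|\Delta|^2+4r_k^2\big)$. If $|w_{z'}-w_z|\le r_k$, it follows that
$$|\Delta|\le4r_k\qquad\text{and}\qquad g(z')-\phi_{s(z)}(z')\le\tfrac{25}4Gr_k^2\le13n\eta.$$

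Split the points of level $k$ into $O(r_k^{-n})$ groups whose values $w_z$ have diameter at most $r_k$. Each group has diameter at most $4r_k$, so it splits into $O(1)$ parts of diameter at most $r_k$. Choose a representative $z$ in each part. Problem $s(z)$ is accurate enough for every point of that part.

If $k\ge1$, minimality of the level shows that no point of the part is $(k-1)$-flat for $s(z)$. The required outcomes therefore lie in a prefix of length $O(2^{-k}\eta^{-n})$. For $k=0$, use the whole list. The total budget is
$$\sum_{k=0}^{k^*}O\big(r_k^{-n}2^{-k}\eta^{-n}\big)=O\Big(\eta^{-3n/2}\sum_{k=0}^{k^*}2^{k(n/2-1)}\Big).$$
The cases $n=1$, $n=2$ and $n\ge3$ give the three bounds. ∎

## D Relative Hypervolume Improvement

**Proof of Theorem 4.5.** Within each problem, the algorithm makes greedy steps. Their improvements are non-increasing, so after $t$ steps in a problem its score is at most $1/t$.

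While the regret exceeds $\varepsilon$, Lemma 2.1(b) supplies an outcome whose improvement over the pooled set is at least $(\varepsilon/m)^m$. Its local improvement and its score are at least as large. The selected problem has therefore had at most $(m/\varepsilon)^m$ steps, which gives $O(K\varepsilon^{-m})$ in total. Without the denominator, Lemma 2.1(c) shows that it has had $O(\varepsilon^{-n})$ steps.

For the lower bound, let problem 1 be the grid problem with all $Q$ cells. Its middle cell dominates $\frac12\mathbf1$, so $\mathcal H(P_1)\ge2^{-m}$ after one step. By Lemma 2.1(c), its score after $\lfloor Q/2\rfloor$ steps is at most $C_0q^{-m}$, where $C_0$ depends only on $m$. Put $T=\lfloor q^m/(5C_0)\rfloor$.

Let every other problem trace the segments from the origin to the points
$$u^j=\tfrac14\big(2^{-j},\,2^{j-T-1},\,1,\dots,1\big),\qquad j=1,\dots,T.$$
The boxes $[0,u^j]$ have a common volume $v$. The quarter of each box in which the first two coordinates exceed half their maximum meets no other box. A problem of this kind with fewer than $T$ evaluations thus has hypervolume at most $Tv$ and offers an improvement of at least $v/4$. Its score is at least $1/(4T)>C_0q^{-m}$.

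Problem 1 therefore receives at most $Q/2+5$ evaluations before all other problems have received $T$. Their outcomes lie in $[0,1/4]^m$, which meets no private box. Indeed, in a private box, the last coordinate plus the mean of the others exceeds $1-1/(nq)\ge1/2$. At least $Q/8$ private boxes remain uncovered until that time, so the regret exceeds $\varepsilon$. The algorithm thus needs at least $(K-1)T=\Omega(K\varepsilon^{-m})$ evaluations. ∎
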